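# The Size of Invariant Representations in Single- and Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ domains share a representation under which their $K$-class label distributions agree. Compressing the representation generally destroys this agreement. We ask how many values it must keep for the representation domain KL-divergence of Wu et al. to stay below $\varepsilon$. The standard constructions bin the posterior or the density ratios. When the density ratios are bounded, we improve the binning exponent for every $m$ and $K$, without any smoothness assumption. The relative saving tends to zero exactly when $\max(m,K)/\min(m,K)\to\infty$. For two domains and two labels the answer is $\Theta(\varepsilon^{-1/4})$, the square root of the binning bound. A third label or a third domain makes the exponent strictly larger. When the ratios are unbounded, binning the posterior is optimal if $m\ge K$. For a single source, the answer is then, up to logarithms, the number of thresholds that halfspaces realize on the label simplex with margin of order $\sqrt\varepsilon$.

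## 1 Introduction

Wu, Guo, Chen, Liang, Jha and Chalasani [1] equip a representation $\phi$ with its source-optimal predictor $f^s_\phi$ and decompose the target risk:
$$R^t(f^s_\phi\circ\phi)=R^s(f^s_\phi\circ\phi)+\mathrm{KL}^{s,t}_\phi+\delta^{s,t}_\phi+\mu^{s,t}_\phi .$$
The term $\mathrm{KL}^{s,t}_\phi$ measures the failure of *environment conditional invariance* (ECI), the requirement that the label distribution given $\phi$ be the same in all domains. They identify ECI as the constraint behind Invariant Risk Minimization [2]. They also show that an overly rich representation can memorize the domain. One would therefore like a representation that is both invariant and small.

These two goals conflict. When two values of an invariant representation are merged, each domain averages their label distributions with its own weights. Compression thus creates divergence even if all domains have the same labeling rule. This leads to our question: *if an invariant representation exists, how many values does a nearly invariant one need?*

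### 1.1 Overview of results

Say that the domains *overlap* if their density ratios are bounded. Binning uses $O(\varepsilon^{-(K-1)/2})$ values in general, and $O(\varepsilon^{-(\min(m,K)-1)/2})$ under overlap. Our constructions also pool distant points, with weights chosen to keep the resulting bias small.

**Single-Source Domain Adaptation** ($m=2$).

- With overlap and binary labels, the answer is $\Theta(\varepsilon^{-1/4})$.
- With overlap and $K$ labels, $O(\varepsilon^{-K/(2K+4)})$ values suffice. The exponent $1/4$ already fails at $K=3$, because of a fractal labeling rule.
- Without overlap, we characterize the answer up to logarithms by a threshold dimension. It is at most $\tilde O(\varepsilon^{-K/4})$.

**Multi-Source Domain Adaptation.**

- With overlap, the numbers of domains and labels play symmetric roles, and the binning exponent is never optimal. For $m=K$ it can be cut by at least a quarter and at most a half.
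- Without overlap and with $m\ge K$, the answer is $\Theta(\varepsilon^{-(K-1)/2})$.

Under overlap, our upper and lower exponents coincide only for $m=K=2$. The other exact exponents remain open, as does the non-overlapping case $3\le m<K$.

## 2 Preliminaries

**Domains and divergence.** There are $m\ge2$ domains, namely a target $t$ and $m-1$ sources. Inputs have atomless laws, and labels lie in $[K]$ with $K\ge2$. As in [1], $f^e_\phi$ is the conditional label distribution given $\phi$ in domain $e$, a point of the simplex $\Delta_K$. Put
$$\mathrm{KL}^{e,t}_\phi=\mathbb E\, d_{\rm KL}\big(f^t_\phi(\phi(X^t))\,\|\,f^e_\phi(\phi(X^t))\big),\qquad \operatorname{div}(\phi)=\max_e \mathrm{KL}^{e,t}_\phi .$$
Fix $0<\kappa\le 1/(2K)$. Constants in $\lesssim$ and $\asymp$ may depend on $m,K,\kappa$ and other fixed parameters, but never on the distributions. Throughout, $0<\varepsilon\le1$.

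**Definition 1 (Invariant Instance).** An *instance* consists of $m$ domains and a representation $\psi$, with law $\mu^e$ in domain $e$, such that:

1. $f^e_\psi=v$ for a single function $v$ and all $e$;
2. every coordinate of $v$ is at least $\kappa$;
3. $\mu^t\ll\mu^e$ for all $e$.

It is *overlapping* if $\mu^e\ge\kappa\mu^{e'}$ for all $e,e'$.

Condition 1 is ECI. Condition 3 says that the target has no singular part in the sense of [1].

**Definition 2 (Size of Invariance).** $N_{m,K}(\varepsilon)$ is the least $n$ such that every instance admits a representation $\phi$ with at most $n$ values and $\operatorname{div}(\phi)\le\varepsilon$. Restricting to overlapping instances defines $N^{\rm ov}_{m,K}(\varepsilon)$.

**Cells.** A *cell* is a $[0,1]$-valued function $\chi$ of $\psi$. Its label distribution in domain $e$ is $f^e_\chi=\int\chi v\,d\mu^e/\int\chi\, d\mu^e$. Cells $\chi_1,\dots,\chi_n$ summing to $1$ define a randomized representation.

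Randomization can be removed by the Dvoretzky–Wald–Wolfowitz theorem [3]. Given finitely many finite atomless measures and nonnegative functions $\chi_1,\dots,\chi_n$ summing to $1$, it provides a partition whose $i$th part has mass $\int\chi_i$ under each measure. We apply it to the measures $\Pr[X^e\in\cdot\,,Y^e=y]$.

For probability vectors with coordinates at least $\kappa$, Pinsker's inequality and the $\chi^2$ bound give, in the Euclidean norm,
$$|f-f'|^2\le d_{\rm KL}(f\|f')\le |f-f'|^2/\kappa. \tag{1}$$

**Covariance form.** Write
$$a=\min(m,K)-1,\qquad b=\max(m,K)-1.$$
For a measure $\nu$ on pairs $(U,V)\in[0,1]^a\times[0,1]^b$, let $|\nu|$ be its mass. Let $\operatorname{Cov}_\nu$ be the cross-covariance matrix of $U$ and $V$ under $\nu/|\nu|$. Define
$$Q(n)=\sup_{|\mu|=1}\ \inf_{\mu=\nu_1+\dots+\nu_n}\ \sum_i|\nu_i|\,\|\operatorname{Cov}_{\nu_i}\|^2 .$$

**Lemma 1 (Covariance Form).** The supremum over overlapping instances of $\inf_\phi\operatorname{div}(\phi)$, where $\phi$ has at most $n$ values, is $\asymp Q(n)$.

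The binning bounds follow by cutting the range of $v$, or of $U$, into cubes of side $\asymp\sqrt\varepsilon$.

## 3 Single-Source Domain Adaptation

### 3.1 Overlapping Domains

**Theorem 2 (Size under Overlap).** For every $K\ge2$,
$$\varepsilon^{-1/4}\lesssim N^{\rm ov}_{2,K}(\varepsilon)\lesssim\varepsilon^{-K/(2K+4)} .$$
In particular, $N^{\rm ov}_{2,2}(\varepsilon)\asymp\varepsilon^{-1/4}$. For $K\ge3$, however, $N^{\rm ov}_{2,K}(\varepsilon)\gtrsim\varepsilon^{-0.2502}$.

For the upper bound we order bins by their density ratio. Some bin has a label distribution close to the convex hull of the earlier ones. Adding suitable amounts of those earlier bins cancels most of its bias.

### 3.2 Arbitrary Density Ratios

**Definition 3 (Threshold Dimension).** $T_K(\gamma)$ is the largest length of a sequence $z_1,\dots,z_T\in\Delta_K$ such that, for every $1\le i<T$,
$$\operatorname{dist}\big(\operatorname{conv}\{z_1,\dots,z_i\},\ \operatorname{conv}\{z_{i+1},\dots,z_T\}\big)\ge\gamma .$$

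**Theorem 3 (Size without Overlap).** With $\gamma=\sqrt{\kappa\varepsilon/6}$ and an absolute constant $C$,
$$\tfrac14\,T_K(23\sqrt\varepsilon)<N_{2,K}(\varepsilon)\le C\,T_K(\gamma)\log^2(1/\gamma).$$
Consequently $N_{2,K}(\varepsilon)\lesssim\varepsilon^{-K/4}\log^2(2/\varepsilon)$.

The cells in all our upper bounds depend only on $v$ and the laws $\mu^e$, so the randomized representations need no target labels. The constructions can also be run separately on the $K$ regions where a given label is the Bayes prediction. This multiplies the number of values by $K$ and preserves the $0$–$1$ Bayes risk of $\psi$ in every domain.

### 3.3 Comparison with existing bounds

**Posterior quantization.** Losing at most $\varepsilon$ in cross-entropy takes $\Theta(\varepsilon^{-(K-1)/2})$ values in the worst case [4]. Theorem 3 shows that for large $K$, invariance needs at most about half this exponent, even without overlap.

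**Stratification.** Binning the density ratio is propensity-score subclassification [5, 6]. Its bias is first order in the bin width, which gives divergence $O(n^{-2})$ with $n$ strata. Ou and Nabi [7] obtain second-order bias for related causal functionals by assuming smoothness and modifying the functional. For binary labels, Theorem 2 reaches $O(n^{-4})$ by changing only the strata, for any measurable labeling rule.

**Calibration.** Invariance is closely tied to calibration across domains [8]. The standard discretization of a multicalibrated predictor uses $O(1/\alpha)$ values for error $\alpha$ [9, 10]. On overlapping instances with binary labels, (1) and Theorem 2 give $O(\alpha^{-1/2})$ values for root-mean-square calibration error $\alpha$ in both domains.

### 3.4 Analysis of examples

**Example 1 (A smooth rule).** Let $V=U$ be uniform on $[0,1]$. A piece of mass $\eta$ has covariance at least $\eta^2/12$. No cancellation is possible, so $Q(n)\gtrsim n^{-4}$.

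**Example 2 (A rough rule).** Let $U$ be uniform and let $V$ be the fractional part of $nU$. Each of the $n$ equal bins of $U$ has covariance $1/(12n)$, so these bins give divergence of order $n^{-2}$.

By Theorem 2, roughness can always be exploited when there are two labels, and Example 1 is the worst case up to constants. With three labels, some rough rules are polynomially harder than Example 1.

## 4 Multi-Source Domain Adaptation

### 4.1 Overlapping Domains

Lemma 1 shows that exchanging $m$ and $K$ changes the optimal divergence by at most a constant factor. Theorem 2 therefore also holds for binary labels and $m$ domains, with $m$ in place of $K$. In general we have the following.

**Theorem 4 (Binning Is Never Optimal).** For every integer $k\ge2$,
$$\varepsilon^{-a/4}\lesssim N^{\rm ov}_{m,K}(\varepsilon)\lesssim\varepsilon^{-p/2},\qquad p=a-\frac ak+\frac b{k^2}.$$
Moreover, for each $\theta\in(0,1)$ there is $d(\theta)$ such that $b\ge d(\theta)\,a$ implies $N^{\rm ov}_{m,K}(\varepsilon)\gtrsim\varepsilon^{-a/(2+2\theta)}$.

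For $m=K$, the choice $k=2$ gives exponent $3a/8$, against $a/2$ for binning. In general, take $k=\lceil2b/a\rceil$. Then $y=b/(ak)\in[1/3,1/2]$ and $a-p=(a^2/b)(y-y^2)$, so
$$N^{\rm ov}_{m,K}(\varepsilon)\lesssim\varepsilon^{-\frac a2\left(1-\frac{2a}{9b}\right)}.$$
Thus the relative saving in the exponent tends to zero if and only if $b/a\to\infty$. The same representations control $\mathrm{KL}^{e,e'}_\phi$ for all pairs of domains, which are the KL terms in the multi-source bound of [1].

### 4.2 Arbitrary Density Ratios

**Theorem 5 (Many Sources Force Binning).** If $m\ge K$, then $N_{m,K}(\varepsilon)\asymp\varepsilon^{-(K-1)/2}$.

With $K-1$ poorly overlapping sources, invariance alone is thus as expensive as preserving the whole posterior.

## 5 Broader Impact

These are population-level results, and we do not study estimation from samples. They show that divergence observed after discretization may be unavoidable even when the labeling rule has not changed.

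## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

Let $\mu$ be the average of the $\mu^e$, and let $u_e=d\mu^e/d\mu$. Then $u_e\in[\kappa,1/\kappa]$ and $\sum_eu_e=m$. For a cell $\chi$, put $\nu=\chi\mu$ and use bars for means under $\nu/|\nu|$. We have
$$f^e_\chi=\bar v+\operatorname{Cov}_\nu(u_e,v)/\bar u_e,\qquad \bar v=\sum_e(\bar u_e/m)f^e_\chi .$$
(An identity of the first kind appears in [7, Remark 3.2].) Hence both $\max_e|f^e_\chi-f^t_\chi|$ and $\max_{e,e'}|f^e_\chi-f^{e'}_\chi|$ are $\asymp\|\operatorname{Cov}_\nu(u,v)\|$. By (1),
$$\operatorname{div}(\phi)\asymp\sum_i|\nu_i|\,\|\operatorname{Cov}_{\nu_i}(u,v)\|^2 .$$
The vectors $u$ and $v$ range over bounded sets of affine dimensions $m-1$ and $K-1$. Affine coordinates on these sets give the upper bound.

Conversely, take any $(U,V)\sim\mu$. Let the input be $(U,V)$ together with an independent uniform variable, and let $\psi$ be the identity. Let $u$ and $v$ be injective affine functions of the blocks with $m-1$ and $K-1$ coordinates, respectively. With small fixed slopes we can arrange
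$$\mathbb Eu_e=1,\quad \sum_e u_e=m,\quad u_e\in[2/3,4/3],\quad v\in\Delta_K,\quad v_y\ge1/(2K).$$
Give domain $e$ density $u_e$ and labeling rule $v$. This instance is overlapping, and each $n$-valued representation splits $\mu$ into $n$ pieces. ∎

### A.2 Two Tools

**Lemma 6 (One Piece Suffices).** Let $0<q\le2$. Suppose that for every probability measure $\mu$ and every $\eta\in(0,1]$ there is $\nu\le\mu$ with $|\nu|\gtrsim\eta$ and $\|\operatorname{Cov}_\nu\|\lesssim\eta^q$. Then $Q(n)\lesssim n^{-2q}$.

*Proof.* Run stages $j=0,\dots,L$, with $\eta_j=2^{j-L}$. In stage $j$, remove $O(1/\eta_j)$ pieces by applying the hypothesis repeatedly to the normalized remainder. With a large enough constant, each stage divides the remaining mass by at least $32$. Make the final remainder one more piece. There are $O(2^L)$ pieces, of total cost
$$\lesssim\sum_j32^{-j}2^{2q(j-L)}+32^{-L}\lesssim2^{-2qL}.\qquad∎$$

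**Lemma 7 (Convex Chains).** For $z_1,\dots,z_M\in[0,1]^b$ with $M\ge2$, some $i\ge2$ satisfies
$$\operatorname{dist}(z_i,\operatorname{conv}\{z_j:j<i\})\lesssim M^{-2/(b+1)}.$$

*Proof.* We use the parallel-body idea from convex approximation [11]. Suppose all these distances are at least $\gamma$, where $\gamma\le1$. By separation, the unit ball around $z_i$ has an open cap of height $\gamma$ that misses the unit balls around all earlier points. These $M-1$ caps are disjoint and lie in a bounded set. Each has volume $\gtrsim\gamma^{(b+1)/2}$, so $M\gamma^{(b+1)/2}\lesssim1$. ∎

### A.3 Upper Bound in Theorem 2

Here $a=1$. We verify the hypothesis of Lemma 6 with $q=1+2/(b+1)$, which gives exponent $1/(2q)=K/(2K+4)$. We may assume that $\eta\le1/2$ is a power of $1/2$. If $U$ has an atom of mass at least $\eta$, that atom is a piece with zero covariance. Assume it has none.

**Choosing a scale.** Call an interval *heavy* if $U$ falls in it with probability at least $\eta$, and *light* otherwise. For $k\ge0$, let $M_k$ count the heavy dyadic intervals of length $2\eta\,2^{-k}$.

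Every point lies in a light interval at some level $k$. The largest such interval is at level $0$ or is half of a heavy interval. Light intervals at level $0$ carry mass at most $1/2$. Therefore $1\le\frac12+2\eta\sum_kM_k$, and some $k$ has $M_k\ge2^{-k}/(8\eta)$. For $h=2\eta\,2^{-k}$, since $2/(b+1)\le1$,
$$hM_k^{-2/(b+1)}\lesssim\eta^q .$$

**Cancelling the covariance.** If $M_k\le3$, one heavy interval suffices, because its covariance is $O(h)$. Otherwise keep every third heavy interval. This gives $B_1<\dots<B_M$ with gaps at least $2h$ and $M\ge\max(2,M_k/3)$.

Take $\mu_j\le\mu$ of mass $\eta$ carried by $\{U\in B_j\}$, and let $z_j$ be its mean of $V$. Lemma 7 gives $i$ and convex weights $(\alpha_j)_{j<i}$ with
$$\Big|z_i-\sum_{j<i}\alpha_jz_j\Big|\lesssim M_k^{-2/(b+1)}.$$
Set $\alpha_i=1$ and $u_0=\inf B_i-h$, and define
$$\nu=\sum_{j\le i}\frac{\alpha_jh}{|U-u_0|}\,\mu_j .$$
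We have $|U-u_0|\ge h$ on all these intervals, so $\nu\le\mu$. We have $|U-u_0|\le2h$ on $B_i$, so $|\nu|\ge\eta/2$. Finally,
$$\int(U-u_0)\,d\nu=0,\qquad\int(U-u_0)V\,d\nu=h\eta\Big(z_i-\sum_{j<i}\alpha_jz_j\Big).$$
Thus $\|\operatorname{Cov}_\nu\|\lesssim\eta^q$. ∎

### A.4 Lower Bounds in Theorem 2

**Definition 4 (Ordered Curve).** A bounded measurable $z:[0,1]\to\mathbb R^d$ is *$\theta$-ordered* if some bounded $g:[0,1]\to\mathbb R^d$ satisfies
$$(u'-u)\;g(u)\cdot\big(z(u')-z(u)\big)\gtrsim|u'-u|^{1+\theta}\quad\text{for all }u,u'.$$

**Lemma 8 (Ordered Curves Are Hard).** If $\mathbb R^d$ contains a $\theta$-ordered curve and $b\ge ad$, then $N^{\rm ov}_{m,K}(\varepsilon)\gtrsim\varepsilon^{-a/(2+2\theta)}$.

*Proof.* Rescale the curve into $[0,1]^d$. Let $U$ be uniform on $[0,1]^a$ and let $V=(z(U_1),\dots,z(U_a))$, padded with zeros. If $\nu\le\mu$ has $U$-mean $\bar u$, then
$$\|\operatorname{Cov}_\nu\|\gtrsim\sum_{r=1}^a\mathbb E_\nu\big[(U_r-\bar u_r)\,g(\bar u_r)\cdot(z(U_r)-z(\bar u_r))\big]\gtrsim\mathbb E_\nu|U-\bar u|^{1+\theta}\gtrsim|\nu|^{(1+\theta)/a}.$$
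The last step holds because the $U$-marginal of $\nu$ is at most Lebesgue measure. Convexity now gives $Q(n)\gtrsim n^{-2(1+\theta)/a}$. Apply Lemma 1. ∎

The curve $z(u)=u$ is $1$-ordered in $\mathbb R$. Both lower bounds in Theorem 2 therefore follow once we prove the next lemma, since $1/3.996>0.2502$.

**Lemma 9 (Rough Ordered Curves).** There is a $0.998$-ordered curve in $\mathbb R^2$. For each $\theta\in(0,1)$ there is a $\theta$-ordered curve in some $\mathbb R^{d(\theta)}$.

*Proof.* **A building block.** Fix $\omega\in(0,1]$, a phase $\vartheta$, and a set $\Lambda\subseteq\{0,1,2,\dots\}$. Put $\sigma_j(u)=\omega2^ju+\vartheta$ and $c_j=2^{-\theta j/2}$. With sums over $\Lambda$, define
$$x=\sum_jc_j\sin\sigma_j,\qquad P=\sum_jc_j\cos\sigma_j,$$
$$y(u)=\frac14\sum_jc_j^2\sin2\sigma_j(u)+\sum_{j\ne l}c_jc_l\int_0^u\cos\sigma_j\,d(\sin\sigma_l).$$
Let $D(\sigma,\tau)=\cos\sigma\sin\tau-\frac14(\sin2\sigma+\sin2\tau)$. Expanding gives
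$$P(u)\big(x(u')-x(u)\big)-\big(y(u')-y(u)\big)=\sum_jc_j^2D(\sigma_j(u),\sigma_j(u'))-\sum_{j\ne l}c_jc_lI_{jl},\tag{2}$$
where $I_{jl}=\int_u^{u'}(\cos\sigma_j-\cos\sigma_j(u))\,d(\sin\sigma_l)$. Write $h=u'-u\neq0$ and $\beta_j=c_j\min(1,2^j|h|)$. We claim that
$$c_jc_l|I_{jl}|\le4\beta_j\beta_l.\tag{3}$$

Of the two sinusoids in $I_{jl}$, let $S$ be the slower, of frequency $\lambda$, and $F$ the faster, of frequency $\lambda'\ge2\lambda$. After integrating by parts if necessary, $I_{jl}=\pm\int_u^{u'}(S-S(u_*))\,dF$ for an endpoint $u_*$. This gives $|I_{jl}|\le2\min(1,\lambda|h|)\lambda'|h|$.

Another integration by parts gives $|I_{jl}|\le2\min(1,\lambda|h|)+|\int_u^{u'} F\,dS|$. The last term is at most $\lambda|h|$. By the product-to-sum formula it is also at most $\frac\lambda{\lambda'-\lambda}+\frac\lambda{\lambda'+\lambda}\le\frac43$. These bounds prove (3). They also show that the series for $y$ converges uniformly.

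From now on, $j_0\ge0$ is the integer with $\frac12<2^{j_0}|h|\le1$. Note that $2^{-\theta j_0}\ge|h|^\theta$.

**The plane.** Take $\theta=0.998$, $\omega=1$, $\vartheta=0$ and all $j\ge0$. We have $|D|\le\frac32$, $D(\sigma,\sigma)=0$, and
$$\partial_\tau D=\tfrac12+\cos\tau\,(\cos\sigma-\cos\tau).$$
Hence $|D-\frac12(\tau-\sigma)|\le\frac12(\tau-\sigma)^2$. Use this for $j\le j_0$ and $|D|\le\frac32$ for $j>j_0$. Then (2) differs from $\frac h2\sum_{j=0}^{j_0}2^{(1-\theta)j}$ by at most
$$4\Big(\sum_j\beta_j\Big)^2\le4\cdot2^{-\theta j_0}\Big(\frac1{1-2^{\theta/2-1}}+\frac1{2^{\theta/2}-1}\Big)^2<144\cdot2^{-\theta j_0}.$$
Subtract the linear function $\frac u2\sum_{j<0}2^{(1-\theta)j}$ from $y$. The main term then includes all integers $j\le j_0$. It has the sign of $h$ and absolute value at least
$$\frac{2^{-\theta j_0}}{4(1-\theta)\ln2}>180\cdot2^{-\theta j_0}.$$
So $z=(x,y)$ is $\theta$-ordered, with $g=(P,-1)$.

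**Higher dimension.** Take one block for each residue class $\Lambda$ modulo $J$, each $\omega\in\{1/L,2/L,\dots,1\}$, and each $\vartheta\in\{0,\pi/2\}$. Let $z$ list all the functions $x$, followed by $\frac1L\sum y$. Let $g$ list the corresponding functions $P/L$, followed by $-1$.

Since $D(\sigma,\tau)+D(\sigma+\frac\pi2,\tau+\frac\pi2)=\sin(\tau-\sigma)$, equations (2) and (3) give
$$\Big|g(u)\cdot(z(u')-z(u))-\sum_{j\ge0}2^{-\theta j}S_L(2^jh)\Big|\le8\sum_{|j-l|\ge J}\beta_j\beta_l,\qquad S_L(\tau)=\frac1L\sum_{i=1}^L\sin\frac{i\tau}L .$$
We have $\beta_j\le2^{-\theta j_0/2}2^{-\theta|j-j_0|/2}$. So we can fix $J=J(\theta)$ such that this error and the terms $j>j_0+J$ total at most $2^{-\theta j_0}/20$ in absolute value.

The function $S_L$ is odd and is nonnegative on $[0,1]$. Hence the terms $j<j_0$ have the sign of $h$. As $L\to\infty$, $S_L$ converges uniformly on $[0,2^J]$ to $(1-\cos\tau)/\tau$. This limit is nonnegative and exceeds $0.24$ on $[\frac12,1]$. For large $L=L(\theta)$, the terms $j_0\le j\le j_0+J$ therefore contribute at least $2^{-\theta j_0}/5$, with the sign of $h$. Thus $z$ is $\theta$-ordered. ∎

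### A.5 Proof of Theorem 3

**Lower bound.** Let $\alpha$ be a probability vector on $[T]$, and let $\alpha'_j\propto\alpha_j4^{-j}$ be its normalized tilt. Then $\alpha-\alpha'$ is nonpositive on a prefix and nonnegative on the remaining suffix. The ratio $\alpha'_j/\alpha_j$ lies in $(\frac12,2)$ for at most one $j$, so
$$\sum_j(\alpha_j-\alpha'_j)_+\ge\tfrac14\big(1-\max_j\alpha_j\big).\tag{4}$$

Let $\gamma'=23\sqrt\varepsilon$, and let $z_1,\dots,z_T$ attain $T=T_K(\gamma')$. The input is an index $j\in[T]$ together with an independent uniform variable. The index is uniform in the target and has mass proportional to $4^{-j}$ in the source. Set $v(j)=\kappa\mathbf 1+(1-K\kappa)z_j$.

Suppose $\phi$ has at most $T/4$ values. Its cells of target mass at least $2/T$ carry at least half the target mass. In each such cell, the target law $\alpha$ of the index has $\max_j\alpha_j\le\frac12$, and the source law is $\alpha'$. By (4) and Definition 3,
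$$|f^t-f^s|\ge\tfrac18(1-K\kappa)\gamma'\ge\gamma'/16.$$
Hence $\operatorname{div}(\phi)\ge\gamma'^2/512>\varepsilon$.

**Upper bound.** Put $T=T_K(\gamma)$, $k_0=\lceil\log_2(1/\gamma)\rceil$ and $\eta=1/(30k_0(T+1))$. We first find a cell $\chi$ with
$$\mu^t(\chi)\ge\eta/4,\qquad|f^t_\chi-f^s_\chi|\le2\gamma.\tag{5}$$

Let $w=d\mu^t/d\mu^s$. Call an interval heavy if $\log w$ falls in it with target probability at least $\eta$. Let $M_k$ count the heavy dyadic intervals of length $2^{-k}$.

If $M_{k_0}>0$, take one such interval as the cell. The normalized target and source laws on it have density ratio in $[e^{-\gamma},e^\gamma]$, which gives (5).

Otherwise, each point lies in a light unit interval or in a light half of a heavy interval at a level $k<k_0$. Points of the second kind carry mass at most $2\eta\sum_{k<k_0}M_k$. So one of two cases holds.

- *Some $k<k_0$ has $M_k\ge1/(4\eta k_0)$.* Put $h=2^{-k}$, and take every third heavy interval of this length as a block.
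- *Light unit intervals carry mass at least $1/2$.* Put $h=1$. Finitely many of them, all in one residue class modulo $3$, carry mass at least $1/7$. Group these consecutively into blocks of mass in $[\eta,2\eta)$, discarding any remainder.

In either case we obtain blocks $B_1<\dots<B_{T+1}$, each of target mass at least $\eta$, with gaps at least $2h$. Let $z_j$ be the target mean of $v$ on $B_j$. By the definition of $T$, there are a cut $i$ and weights $\alpha_j\ge0$, summing to $1$ on each side, with
$$\Big|\sum_{j>i}\alpha_jz_j-\sum_{j\le i}\alpha_jz_j\Big|<\gamma .$$

Let $\log w_0$ be the midpoint of the gap between $B_i$ and $B_{i+1}$. Put $r=|1-w_0/w|$ and $r_j=\inf_{B_j}r$. Define
$$\lambda=\min_{j:\,\alpha_j>0}\frac{r_j\,\mu^t(B_j)}{\alpha_j},\qquad\chi=\frac{\lambda\alpha_j}{r\,\mu^t(B_j)}\ \text{ on }B_j,$$
with $\chi=0$ elsewhere. Then $0\le\chi\le1$. Also $\int\chi(1-w_0/w)\,d\mu^t=0$, that is, $\mu^t(\chi)=w_0\mu^s(\chi)$. It follows that
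$$f^t_\chi-f^s_\chi=\frac{\lambda}{\mu^t(\chi)}\Big(\sum_{j>i}\alpha_jz_j-\sum_{j\le i}\alpha_jz_j\Big).$$
Since $r\le1$ to the right of the cut, $\mu^t(\chi)\ge\lambda$. So this difference has norm less than $\gamma$.

It remains to bound the mass. In the first case, $r$ varies on each block by a factor at most $e^h+1<4$. Hence $\chi\ge\frac14$ on the block attaining $\lambda$. In the second case all $r_j\ge\frac12$, so $\lambda\ge\eta/2$. This proves (5).

Now apply (5) repeatedly to the normalized remainders of both domains. After $O(\eta^{-1}\log(1/\gamma))$ steps, the remaining target mass is at most $\gamma^2$. Make the remainder one last cell. By (1), the divergence is at most $(4\gamma^2+2\gamma^2)/\kappa=\varepsilon$.

Finally, Lemma 7 with $b=K-1$ gives $T_K(\gamma)\lesssim\gamma^{-K/2}$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4

The lower bounds follow from Lemma 8, applied to $z(u)=u$ and to the curves of Lemma 9.

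For the upper bound we verify Lemma 6 with $q=1/p\le2$. We may assume that
$$\eta=\rho^{kp}=\rho^{a(k-1)+b/k},$$
where $1/\rho\ge2$ is an integer. We need a piece of mass $\gtrsim\eta$ with covariance $\lesssim\rho^k$.

For $0\le j\le k-1$, a *$j$-box* is the product of a grid cube of side $\rho^j$ for $U$ and a grid cube of side $\rho$ for $V$. Let $B_j(x)$ be the $j$-box containing $x$. If some $(k-1)$-box has mass at least $\eta$, it is the required piece. Assume that none does.

**A scale at which mass spreads.** The $0$-boxes of mass at least $\rho^b/2$ carry at least half the mass. For almost every $x$ in them,
$$\prod_{j=0}^{k-2}\frac{\mu(B_{j+1}(x))}{\mu(B_j(x))}\le2\eta\rho^{-b}=2\rho^{(k-1)(a-b/k)} .$$
So some factor is at most $\zeta=2\rho^{a-b/k}$. We can therefore fix $j\le k-2$ such that
$$G=\{x:\mu(B_{j+1}(x))\le\zeta\,\mu(B_j(x))\}$$
has mass at least $1/(2k)$. This set is a union of $(j+1)$-boxes.

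**Pairing.** Draw a $j$-box according to $\mu$, and draw $Z=(U,V)$ and $Z'=(U',V')$ independently from $\mu$ conditioned on it. Each has law $\mu$. By Jensen's inequality, $\Pr[Z,Z'\in G]\ge\mu(G)^2$. Put
$$\tau=\rho^{k-1-j}\le\tfrac12,\qquad W=(1-\tau)U+\tau U'.$$
For some grid cube $R$ of side $\rho^k$, the event $E=\{Z,Z'\in G,\ W\in R\}$ has probability $\gtrsim\rho^{ak}$.

Given $Z$, the condition $W\in R$ confines $U'$ to a cube of side $\rho^{j+1}$. Given $Z'$, it confines $U$ to a cube of side at most $2\rho^k\le\rho^{j+1}$. Such a cube meets at most $3^a$ of the $(j+1)$-boxes inside the chosen $j$-box. Each of those contained in $G$ has conditional mass at most $\zeta$. Thus
$$\Pr[E\mid Z]\le3^a\zeta,\qquad \Pr[E\mid Z']\le3^a\zeta .$$
It follows that
$$\nu=\frac1{3^a\zeta}\,\mathbb E\big[\mathbf 1_E\,\big((1-\tau)\delta_Z+\tau\delta_{Z'}\big)\big]$$
satisfies $\nu\le\mu$ and $|\nu|\gtrsim\rho^{ak}/\zeta\asymp\eta$.

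This measure is a mixture of two-point distributions. Each has covariance of norm
$$\tau(1-\tau)|U-U'|\,|V-V'|\lesssim\tau\rho^{j+1}=\rho^k.$$
Their $U$-means all lie in $R$, so the covariance of their means is also $\lesssim\rho^k$. The law of total covariance gives $\|\operatorname{Cov}_\nu\|\lesssim\rho^k$. ∎

### B.2 Proof of Theorem 5

Binning $v$ gives the upper bound.

For the lower bound, let the input be $j\in[T]^{K-1}$ together with an independent uniform variable. In the target, $j$ is uniform. In source $r\le K-1$, its mass is proportional to $4^{-j_r}$. Any further sources copy the target. Put
$$v_r(j)=\kappa+(1-K\kappa)\frac{j_r}{KT}\quad(r<K),$$
and give the remaining probability to label $K$.

Suppose $\phi$ has at most $T^{K-1}/4$ values. Its cells of target mass at least $2T^{1-K}$ carry at least half the target mass. In such a cell, no index $j$ has conditional target probability above $\frac12$. By a union bound, some coordinate $j_r$ has a conditional target law $\alpha$ with $\max\alpha\le1-1/(2K)$.

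The conditional law of $j_r$ in source $r$ is the tilt $\alpha'$ from (4). Since $\alpha-\alpha'$ changes sign only once, (4) shows that the two means of $j_r$ differ by at least $1/(8K)$. Hence $|f^t-f^r|\gtrsim1/T$ on this cell. Summing over cells and sources and using (1) gives $\operatorname{div}(\phi)\gtrsim T^{-2}$. Take $T$ to be a small constant multiple of $\varepsilon^{-1/2}$. ∎

## C More Related Work

The left side of (2) is a vertical increment in the Heisenberg group. We learned that such increments can be ordered and still rough from Antonelli and Young [12], who construct vertical curves of Hausdorff dimension greater than $2$. Lemma 9 uses that idea in a direct Fourier construction and relies on none of their results.

Forster et al. [13] determine the optimal margin for thresholds in unrestricted dimension, and Bangachev et al. [14] study general trade-offs between dimension and margin. Theorem 3 connects the fixed-dimensional version of this problem to domain adaptation.

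Reducing covariance by conditioning also appears in the rank-one reweighting theorem of Barak, Kothari and Steurer [15] and in the covariance-loss bounds of Boedihardjo, Strohmer and Vershynin [16]. Those results concern high dimension and moderate accuracy. The quantity $Q(n)$ concerns fixed dimension and vanishing error, where the question is the polynomial exponent.
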